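# Simultaneous PAC Certificates for Conditional Factuality Control via Leverage-Adjusted Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal filter for language-model outputs is calibrated once and then used on many populations of prompts. Conditional Factuality Control (CFC), due to Ye, Pan and Li, covers each nonnegative covariate shift in a $d$-dimensional linear class on average over calibration samples. Its high-probability certificate concerns only the unshifted population, and it requires bounded features, a ridge penalty and a Lipschitz score distribution.

We introduce *CFC-Lev*, which lowers the risk level at each prompt according to a robust leverage score. With probability $1-\delta$ over $N$ i.i.d. calibration points, its coverage is at least $1-\alpha$ under **all** nonnegative shifts in the class **simultaneously**. This guarantee has no error term and needs no regularity assumption. The shifts may be unbounded or concentrated on arbitrarily rare prompts. For continuous scores, the price is an expected two-sided coverage error of $O(\sqrt{d\log(3d/\delta)/N})$, which we prove minimax optimal in $d$, $\delta$ and $N$ among rules carrying such a certificate. The optimal rule draws a random calibration prefix at test time. A deterministic version has the same certificate at a price larger by a factor $O(\sqrt d)$.

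## 1. Introduction

Large language models (LLMs) can produce fluent but wrong answers. Sampling several responses and filtering them with a verifier reduces this risk, and conformal prediction sets the filter so that the retained responses contain a correct one with probability $1-\alpha$ [19].

That probability averages over both the test prompt and the calibration sample. Ye, Pan and Li [24] treat the two averages separately. Their Theorem 4.1, following Gibbs, Cherian and Candès [13], gives coverage after reweighting the prompts by any nonnegative $f$ in a linear class, on average over calibration samples. Their Theorem 4.2 gives coverage for most calibration samples, by lowering $\alpha$ by $O(\sqrt{\log(1/\delta)/N})$, but only for $f\equiv1$.

*Motivation.* A user needs both statements together: the filter actually deployed should cover every population in the class. Existing high-probability bounds for quantile regression leave a coverage deficit. For bounded weights, Duchi [11] bounds it by a multiple of
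$$\sqrt{\frac{\alpha(1-\alpha)\,d\log N}{N\,\mathbb E f(X)}},$$
which is vacuous for concentrated shifts. A small constant reduction of $\alpha$ cannot remove the deficit (Proposition 3.1). We show that a prompt-dependent reduction removes it for the whole class, and we determine the unavoidable cost.

The contributions are as follows.

- **A simultaneous certificate.** Theorem 4.1 extends the PAC guarantee of [24] from $f\equiv1$ to all nonnegative shifts at once, and drops its three regularity assumptions.
- **The optimal price.** Theorems 4.3 and 4.4 show that, for fixed $\alpha$, the minimax two-sided error of a certified rule has order $\min\{1,\sqrt{d\log(d/\delta)/N}\}$.
- **Oracle efficiency.** In a linear quantile model, the certified threshold converges to the oracle threshold (Theorem 4.5).

## 2. Related Work

**Conformal prediction for LLMs.** Conformal methods have been used to select sampled responses [19, 24] and to filter claims [7, 16]. We use the augmented quantile regression and dual variables of [13]. Prompt-dependent levels in that regression were introduced by Cherian, Gibbs and Candès [7], with guarantees that average over the calibration sample.

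**Calibration-conditional coverage.** Split conformal prediction has a PAC guarantee [22], while full conformal prediction need not [5]. High-probability group or weighted coverage for quantile regression is studied in [3, 11, 14], in each case with an error term. Areces et al. [2] prove a lower bound of order $\sqrt{\alpha(1-\alpha)d/N}$ for two-sided weighted coverage. Our lower bound gains a factor $\sqrt{\log(d/\delta)}$ from the certificate. One can protect a family of groups by taking the largest group-specific threshold, as in [4], but this may over-cover by a constant.

**PAC sets under covariate shift.** Park et al. [17] and Pournaderi [18] certify a single shift with bounded likelihood ratio. The latter also proves a two-point lower bound on the resulting over-coverage. Wang and Goel [23] treat a single unbounded shift by clipping. We know of no earlier rule that certifies an entire linear class without assumptions while keeping over-coverage small.

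**Leverage and prefix averaging.** Zhou and Portnoy [25] adjust regression quantile levels to obtain asymptotic confidence bands in linear models, and Fadnavis [12] weights conformal scores by leverage. Our reweighting and leave-one-out leverage argument adapt those of Cohen et al. [9]. The population version is a regularized form of Maronna's scatter equation [15]. Prefix averaging, analyzed by forward and reverse martingales, is taken from Aden-Ali et al. [1]. The expansion in Lemma B.2 is related to the Lewis-weight analysis of $\ell_1$ row sampling [10]. What we add is a way to dominate the coverage error of every nonnegative shift by one leverage-shaped margin, without moment assumptions.

## 3. Preliminaries

### 3.1 Conformal Factuality

For a prompt $X$, a generator draws $M$ candidates, and a verifier gives each a score in $[0,1]$, with lower scores preferred. The *success score* $S$ is the least score of a correct candidate, and $S=1$ if there is none.

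A threshold $\lambda(X)<1$ returns the candidates scoring at most $\lambda(X)$. The threshold $1$ denotes abstention, represented by the vacuous set of all responses. Such a convention is necessary because every candidate may be wrong. With it, the output contains a correct response exactly when $S\le\lambda(X)$.

The calibration sample $\mathcal D$ consists of $N\ge3$ independent draws from an arbitrary law $P$ on $\mathcal X\times[0,1]$. The test pair $(X,S)\sim P$ is independent of it. Throughout, $\alpha,\delta\in(0,1)$, and $C,C_0,C_1$ denote absolute constants.

### 3.2 From Marginal to Simultaneous Certificates

Fix any measurable $\Phi:\mathcal X\to\mathbb R^d$ and let
$$\mathcal F=\{\Phi^\top\gamma:\gamma\in\mathbb R^d\},\qquad
\mathcal F_+=\{f\in\mathcal F: f(X)\ge0\text{ a.s.},\ 0<\mathbb Ef(X)<\infty\}.$$
The coverage of a learned threshold $\widehat\lambda$ under the shift $f\in\mathcal F_+$ is
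$$\operatorname{cov}_f(\widehat\lambda)=\frac{\mathbb E[f(X)\mathbf 1\{S\le\widehat\lambda(X)\}\mid\mathcal D]}{\mathbb Ef(X)}.$$
The expectation includes any random seed drawn at test time. A rule is *simultaneously certified* if
$$\mathbb P\big(\operatorname{cov}_f(\widehat\lambda)\ge1-\alpha\ \text{ for all }f\in\mathcal F_+\big)\ge1-\delta.\tag{3.1}$$

Theorem 4.2 of [24] asserts (3.1) for the single function $f\equiv1$. Its proof applies the unpenalized coverage theorem to a ridge fit, a step that calls for an unpenalized intercept. Indeed, for $\Phi\equiv1$, uniform scores and a fixed ridge parameter $r>0$, the coverage tends to $(1-\alpha)/(1+r)$. We therefore leave the coefficients of $\Phi$ unpenalized.

Even then, a small constant adjustment of the level does not give (3.1).

**Proposition 3.1 (Constant adjustments fail).** *For each $\alpha$ there is $c_\alpha>0$ with the following property. For all large $N$ there is an instance with $d=2$, $\|\Phi\|=1$ and uniform scores on which unpenalized CFC, run at any constant level in $[\alpha/2,\alpha]$, violates (3.1) for every $\delta<c_\alpha$.*

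Always abstaining satisfies (3.1), so a certificate must be paired with a measure of cost. For a fixed threshold function $\lambda$, we use the two-sided error
$$\operatorname{Err}(\lambda)=\sup_{f\in\mathcal F,\ |f|\le1\text{ a.s.}}\big|\mathbb E[f(X)(\mathbf 1\{S>\lambda(X)\}-\alpha)]\big|.\tag{3.2}$$
For a randomized rule, we evaluate (3.2) with both the data and the seed fixed. A rule therefore cannot reduce its error by mixing thresholds that are too high with thresholds that are too low.

## 4. Method

We describe the rule, state its certificate, and then study its cost. Appendix A collects the tools, and Appendix B contains the proofs.

### 4.1 CFC-Lev: Leverage-Adjusted Factuality Control

Let $n=\lfloor N/3\rfloor$. From $\mathcal D$ take $n$ prompts $U_1,\dots,U_n$, whose scores are not needed, and $2n$ other pairs $Z_i=(X_i,S_i)$. Given a parameter $L\ge1$, put $\kappa=\alpha^2/(48L)$.

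**Robust leverage.** For $\omega\in[0,1]^n$, write $A(\omega)=\sum_i\omega_i\Phi(U_i)\Phi(U_i)^\top$. Let $\widehat\omega$ solve the semidefinite program
$$\max_{\omega\in[0,1]^n}\sum_i\omega_i\quad\text{subject to}\quad\omega_i\Phi(U_i)\Phi(U_i)^\top\preceq\kappa A(\omega)\ \text{ for all }i.\tag{4.1}$$
The feasible set is compact, contains $0$, and is closed under coordinatewise maxima. Hence $\widehat\omega$ is its greatest element. The constraints prevent a few outlying prompts from making all other leverages small.

With $\widehat A=A(\widehat\omega)$, define
$$\widehat h(x)=\inf\{c\ge0:\Phi(x)\Phi(x)^\top\preceq c\widehat A\},\qquad
a(x)=\Big(\alpha-\sqrt{48L\,\widehat h(x)}\Big)_+.\tag{4.2}$$
Thus $\widehat h(x)=\Phi(x)^\top\widehat A^+\Phi(x)$ if $\Phi(x)$ is in the range of $\widehat A$, and $\widehat h(x)=\infty$ otherwise. Call $x$ *active* if $a(x)>0$.

For example, suppose $\Phi$ lists the indicators of disjoint groups and group $j$ contains $n_j$ of the $U_i$. The level on that group is then $(\alpha-\sqrt{48L/n_j})_+$.

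**Threshold.** Let $\rho_{1-a}(r)=r(1-a-\mathbf 1\{r<0\})$. The *fit* to a list of pairs $(x_i,s_i)$ is the least-norm minimizer of
$$\beta\mapsto\sum_{i:\,x_i\text{ active}}\rho_{1-a(x_i)}\big(s_i-\Phi(x_i)^\top\beta\big).\tag{4.3}$$
Let $\beta_t$ be the fit to $Z_1,\dots,Z_t$, and let $\beta_t^{x,s}$ be the fit after appending $(x,s)$. Put $\lambda_t(x)=1$ for inactive $x$. For active $x$, put
$$\lambda_t(x)=\sup\{s\in[0,1]:s\le\Phi(x)^\top\beta_t^{x,s}\},\qquad\sup\emptyset=-\infty.\tag{4.4}$$

> **Algorithm 1: CFC-Lev inference**
>
> 1. Once, compute the level function $a(\cdot)$ from (4.1)–(4.2).
> 2. For each test prompt $x$, draw $T$ uniformly from $\{n,\dots,2n-1\}$.
> 3. Compute $\lambda_T(x)$.
> 4. Abstain if $\lambda_T(x)=1$. Otherwise return the candidates scoring at most $\lambda_T(x)$.

### 4.2 A Simultaneous High-Probability Certificate

**Theorem 4.1 (Simultaneous PAC conditional coverage).** *There is an absolute constant $C_0\ge2$ such that, for every $P,\Phi,N,\alpha,\delta$, each of the following rules satisfies (3.1):*

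*(a) the randomized rule $\lambda_T$, with $L=\log(3d/\delta)$;*

*(b) the deterministic rule $\lambda_{2n}$, with $L=C_0\big(d\log(2d)+\log(1/\delta)\big)$.*

*Both also satisfy $\mathbb E\operatorname{cov}_f\ge1-\alpha$ for every $f\in\mathcal F_+$.*

The rule does not need to know which functions are nonnegative, and the shift may be chosen after inspecting $\mathcal D$. The certified class can also be smaller than the class used for fitting.

**Corollary 4.2 (Additional features).** *Replace $\Phi^\top\beta$ in (4.3)–(4.4) by $\Phi^\top\beta+\Psi^\top\beta'$, where $\Psi$ is any finite-dimensional feature map, and optionally add a ridge penalty on $\beta'$. Compute $a(\cdot)$ from $\Phi$ alone. Then Theorem 4.1(a) still holds.*

Taking $\Phi\equiv1$ gives a marginal certificate at the level $(\alpha-\sqrt{48\log(3/\delta)/n})_+$. This is the dimension-free rate of [24, Theorem 4.2], now with a universal constant and with no boundedness or smoothness condition.

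### 4.3 Efficiency Analysis

**Theorem 4.3 (Cost of the certificate).** *For every $P$, $\Phi$ and $L\ge1$,*
$$\mathbb E(\alpha-a(X))^2\le\frac{147\,dL}{N},\qquad\mathbb P(X\text{ inactive})\le\frac{147\,dL}{\alpha^2N}.\tag{4.5}$$
*If the conditional law of $S$ given $X$ has no atoms, then for every $n\le t\le2n$,*
$$\mathbb E\operatorname{Err}(\lambda_t)\le C\sqrt{dL/N}.\tag{4.6}$$

Rule (a) thus has error $O(\sqrt{d\log(3d/\delta)/N})$, and rule (b) has error $O(\sqrt{(d^2\log(2d)+d\log(1/\delta))/N})$. The first rate cannot be improved, even under the boundedness and smoothness assumptions of [24].

**Theorem 4.4 (Matching lower bound).** *Let $\alpha\le1/2$ and $\delta\le1/20$. Let $X$ be uniform on $\{1,\dots,d\}$, and let $\Phi(j)$ be the $j$-th unit vector. Let $\mathcal P$ consist of the laws whose conditional score densities on $[0,1]$ take values in $[1/2,3/2]$. Every threshold rule, randomized or not, that satisfies (3.1) for all $P\in\mathcal P$ obeys*
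$$\sup_{P\in\mathcal P}\mathbb E\operatorname{Err}(\widehat\lambda)\ge\frac1{270}\min\Big\{\alpha,\sqrt{\frac{\alpha d\log(d/\delta)}N}\Big\}.$$

Finally, let $G_x$ be the distribution function of a candidate's verifier score at the prompt $x$. A threshold $\lambda$ accepts $M\,G_x(\lambda(x))$ candidates on average.

**Theorem 4.5 (Oracle efficiency).** *Fix $P,\Phi,\alpha,\delta$ with $\mathbb E\|\Phi(X)\|<\infty$. Suppose that, almost surely, $q(X)=\Phi(X)^\top\beta^\star\in(0,1)$ is the unique conditional $(1-\alpha)$-quantile of $S$, and $G_X$ is continuous at $q(X)$. Then, as $N\to\infty$, both rules of Theorem 4.1 satisfy*
$$\widehat\lambda(X)\xrightarrow{p}q(X),\qquad\mathbb P(\text{abstention})\to0,\qquad\mathbb E\,G_X(\widehat\lambda(X))\to\mathbb E\,G_X(q(X)).$$

Any advantage in set size of this oracle over a global threshold, such as the one studied in [24, Proposition 4.3], is therefore retained in the limit.

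## 5. Conclusion

Lowering the risk level by a multiple of the square root of a robust leverage score certifies every nonnegative shift in a linear class at once. The cost is optimal in the dimension, confidence level and sample size.

Two gaps remain: the upper and lower rates differ by a factor $\sqrt\alpha$, and our deterministic rule loses a factor of up to order $\sqrt d$. The constants are not tuned, so the rule is conservative in small samples. We have run no experiments.

## A. Extended Background

### A.1 Concentration Inequalities

**Matrix Chernoff bound** [20]. Let $Y_i$ be independent $d\times d$ matrices with $0\preceq Y_i\preceq HI$ and $\sum_i\mathbb EY_i\preceq\mu I$. Then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge2\mu\Big)\le d\,(e/4)^{\mu/H}.\tag{A.1}$$

**Empirical processes.** Let $\mathcal H$ be a pointwise measurable class with envelope $G\le B$. Suppose that, for all finitely supported $Q$ and $0<r\le1$, its $L_2(Q)$ covering number at radius $r\|G\|_{Q,2}$ is at most $(A_0/r)^k$, where $A_0\ge e$ and $k\ge1$. Let $\sup_{g\in\mathcal H}Pg^2\le\sigma^2\le PG^2$ and $K=k\log(A_0\|G\|_{P,2}/\sigma)$.

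Write $P_t$ for the empirical measure of $t$ independent draws, and $\Xi=\sup_{g\in\mathcal H}|(P_t-P)g|$. Then
$$\mathbb E\,\Xi\le C\Big(\sigma\sqrt{\frac Kt}+\frac{BK}t\Big),\qquad
\mathbb P\Big(\Xi>C\Big(\sigma\sqrt{\frac{K+y}t}+\frac{B(K+y)}t\Big)\Big)\le e^{-y}\quad(y>0).\tag{A.2}$$
The first bound is [8, Corollary 5.1], and the second follows from it and [6].

We apply (A.2) to products of a linear or clipped linear function of $d$ features with
$$e_\beta(x,s)=\mathbf 1\{x\text{ active}\}\big(\mathbf 1\{s>\Phi(x)^\top\beta\}-a(x)\big),$$
for a fixed level function $a$. These classes have $k=O(d)$ and an absolute $A_0$, by [21, Theorem 2.6.7] and multiplication of covers. Allowing a free offset in the half-spaces makes them pointwise measurable.

### A.2 Augmented Quantile Regression

The following facts are versions of standard ones [7, 13].

**Lemma A.1.** *Fix the level function $a$.*

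*(i) There are numbers $\eta_{t,1},\dots,\eta_{t,t}\in[-1,1]$, equivariant under permutations of $Z_1,\dots,Z_t$ and zero at inactive points, with $\sum_i\eta_{t,i}\Phi(X_i)=0$. At an active point with residual $r_i=S_i-\Phi(X_i)^\top\beta_t$,*
$$\mathbf 1\{r_i>0\}\le a(X_i)+\eta_{t,i}\le\mathbf 1\{r_i\ge0\}.$$

*(ii) For active $x$ and $s\in[0,1]$,*
$$s>\lambda_t(x)\ \Longrightarrow\ s>\Phi(x)^\top\beta_t^{x,s}\ \Longrightarrow\ s\ge\lambda_t(x).$$

*(iii) For active $x$, if $s-\Phi(x)^\top\beta_t^{x,s}\ne0$, then $s-\Phi(x)^\top\beta_t$ is nonzero and has the same sign.*

*Proof.* (i) These are the subgradient optimality conditions for (4.3). Their least-norm solution is unique, hence equivariant.

(ii) The first implication follows from (4.4). For the second, let $s'>s$. The augmented objectives for $s$ and $s'$ differ by a constant on the open set $\{\beta:\Phi(x)^\top\beta<s\}$, which contains $\beta_t^{x,s}$. By convexity, a point that is locally the least-norm minimizer is so globally. Thus $\beta_t^{x,s'}=\beta_t^{x,s}$, and $s'$ is not in the set in (4.4).

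(iii) Suppose otherwise, and move slightly from $\beta_t^{x,s}$ toward $\beta_t$. By convexity, the loss on $Z_1,\dots,Z_t$ does not increase. The loss on $(x,s)$ strictly decreases because $0<a(x)<1$. This contradicts optimality. ∎

Since $\beta_{t-1}^{X_t,S_t}=\beta_t$, parts (i) and (ii) give
$$\mathbf 1\{S_t>\lambda_{t-1}(X_t)\}\le a(X_t)+\eta_{t,t}.\tag{A.3}$$
Both sides vanish when $X_t$ is inactive.

### A.3 A Scatter Matrix without Moments

**Lemma A.2.** *For every finite measure $\nu$ on $\mathbb R^d$ and all $H,\tau>0$, there is $\Sigma\succ0$ with*
$$\Sigma=\tau I+\int\min\Big\{1,\frac H{y^\top\Sigma^{-1}y}\Big\}\,yy^\top\,d\nu(y),$$
*where $H/0=\infty$.*

*Proof.* Call the right side $\mathcal T(\Sigma)$. The map $\mathcal T$ is monotone in the semidefinite order. It is continuous by dominated convergence, since the integrand is at most $H\Sigma$.

Dominated convergence also gives $\mathcal T(rI)/r\to0$ as $r\to\infty$, so $\mathcal T(rI)\preceq rI$ for some $r\ge\tau$. The iterates of $\mathcal T$ starting from $\tau I$ therefore increase and stay below $rI$. Their limit is a fixed point. ∎

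## B. Proofs of the Main Results

### B.1 Proof of Proposition 3.1

Let $\Phi=(\mathbf 1_G,\mathbf 1_{G^c})$ with $\mathbb P(X\in G)=1/N$, and let $S$ be uniform and independent of $X$. Put $k=\lceil2/\alpha\rceil$. Consider the event that exactly $k$ calibration prompts lie in $G$ and their largest score $s_0$ is below $1-\alpha$. Its probability tends to $e^{-1}(1-\alpha)^k/k!$. Take $c_\alpha$ to be half this limit.

Let $\alpha'\ge\alpha/2$ be the level, and let the test prompt lie in $G$. As a function of the coefficient of $\mathbf 1_G$, the augmented objective has slope at least $\alpha'k-(1-\alpha')>0$ to the right of $s_0$. The threshold on $G$ is thus at most $s_0$, and the coverage under $f=\mathbf 1_G$ is below $1-\alpha$. ∎

### B.2 Proof of Theorem 4.1

Put
$$H=2n\kappa=\frac{n\alpha^2}{24L},\qquad\varepsilon=\frac\alpha{\sqrt H}=\sqrt{\frac{24L}n},\qquad b=\sqrt{\frac{nL}6},$$
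so that $b\varepsilon=2L$. Fix an auxiliary $\tau>0$, which the algorithm does not use. Let $\Sigma$ be given by Lemma A.2 for the law of $\Phi(X)$, and define the nonrandom functions
$$h=\Phi^\top\Sigma^{-1}\Phi,\qquad w=\min\{1,H/h\},\qquad v=\sqrt w\,\Sigma^{-1/2}\Phi.$$
The fixed-point equation gives
$$\|v\|^2=\min\{h,H\},\qquad\mathbb E\,vv^\top=I-\tau\Sigma^{-1}\preceq I,\qquad\mathbb E\|v\|^2\le d.\tag{B.1}$$

The proof has three parts. The learned margin $\alpha-a$ dominates $\varepsilon\|v\|$. This margin absorbs any error vector that is small in most feature directions. The error vector of our rule has that property.

**Lemma B.1 (The margin is large enough).** *With probability at least $1-de^{-L}$ over $U=(U_1,\dots,U_n)$,*
$$\alpha-a(x)\ge\varepsilon\|v(x)\|\quad\text{for all }x.\tag{B.2}$$
*On this event, $v(x)=\Sigma^{-1/2}\Phi(x)$ at every active $x$.*

*Proof.* By (A.1) and (B.1), we have $\sum_iv(U_i)v(U_i)^\top\prec2nI$, except with probability at most $d(e/4)^{24L}\le de^{-L}$. Assume this inequality.

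Let $r\ge0$ be the least number with $\widehat A\preceq r\Sigma$. The constraints in (4.1) give $\widehat\omega_ih(U_i)\le\kappa r$. Together with $\widehat\omega_i\le1$, this yields
$$\widehat\omega_i\le\max\{1,\kappa r/H\}\,w(U_i).$$
Therefore
$$\widehat A\preceq\max\{1,r/(2n)\}\sum_iw(U_i)\Phi(U_i)\Phi(U_i)^\top\prec\max\{2n,r\}\,\Sigma.$$
By minimality of $r$, we get $r<2n$. Hence $\widehat h\ge h/(2n)$, and
$$\alpha-a=\alpha\min\Big\{1,\sqrt{\widehat h/\kappa}\Big\}\ge\alpha\min\Big\{1,\sqrt{h/H}\Big\}=\varepsilon\|v\|.$$
If $a(x)>0$, this forces $h(x)<H$, so $w(x)=1$. ∎

For $m\in\mathbb R^d$, define
$$W(m)=\int\|v\|^2\exp\Big(b\,\frac{\langle v,m\rangle}{\|v\|}\Big)\,dP,$$
with integrand zero where $v=0$.

**Lemma B.2 (One margin serves all shifts).** *Suppose that $\|m\|\le\varepsilon$ or that $1+W(m)\le e^{2L}$. Then every $f=\Phi^\top\gamma\in\mathcal F_+$ satisfies*
$$\langle\Sigma^{1/2}\gamma,m\rangle\le\varepsilon\,\mathbb E[f\|v\|]+\sqrt\tau\,\|\gamma\|\,(\|m\|+\varepsilon).$$

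*Proof.* Put $\tilde\gamma=\Sigma^{1/2}\gamma$ and $\tilde f=\langle v,\tilde\gamma\rangle=\sqrt w\,f$, so that $0\le\tilde f\le f$ almost surely. By (B.1) and $\Sigma\succeq\tau I$,
$$\tilde\gamma=\mathbb E[\tilde fv]+\tau\Sigma^{-1/2}\gamma,\qquad\|\tau\Sigma^{-1/2}\gamma\|\le\sqrt\tau\|\gamma\|.\tag{B.3}$$
Thus $\|\tilde\gamma\|\le p$, where $p=\mathbb E[\tilde f\|v\|]+\sqrt\tau\|\gamma\|>0$. If $\|m\|\le\varepsilon$, the Cauchy–Schwarz inequality finishes the proof.

In the other case, consider the measure $d\mu=p^{-1}\tilde f\|v\|\,dP$. Its mass is at most one. Its density is at most $\|v\|^2$, because $\tilde f\le\|v\|\|\tilde\gamma\|\le p\|v\|$. Jensen's inequality, with the missing mass placed at the value zero, gives
$$\exp\Big(b\int\frac{\langle v,m\rangle}{\|v\|}\,d\mu\Big)\le1+W(m)\le e^{b\varepsilon}.$$
Hence $\mathbb E[\tilde f\langle v,m\rangle]\le\varepsilon p$. Taking the inner product of (B.3) with $m$ proves the claim. ∎

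**Lemma B.3 (Prefix averaging).** *Fix $U$ satisfying (B.2), and let*
$$m=\frac1n\sum_{t=n+1}^{2n}\mathbb E\big[\eta_{t,t}\,v(X_t)\mid Z_1,\dots,Z_{t-1}\big].$$
*Then $\|m\|\le\sqrt H$, and $\mathbb E\,e^{b\langle\theta,m\rangle}\le e^L$ for every fixed unit vector $\theta$.*

*Proof.* The norm bound follows from (B.1). Put $\varphi=\langle\theta,v\rangle$, so that $\varphi^2\le H$ and $\mathbb E\varphi^2\le1$. Let
$$\zeta_t=\eta_{t,t}\varphi(X_t),\qquad\bar\zeta_t=\mathbb E[\zeta_t\mid Z_1,\dots,Z_{t-1}],\qquad u=2b/n.$$
Then $u^2H=\alpha^2/36\le1$. We use $e^y\le1+y+y^2$ for $|y|\le1$. All sums over $t$ run from $n+1$ to $2n$.

*Forward step.* We have $\mathbb E[e^{-u\zeta_t}\mid Z_1,\dots,Z_{t-1}]\le e^{-u\bar\zeta_t+u^2}$. Iterating gives
$$\mathbb E\exp\Big(u\sum_t(\bar\zeta_t-\zeta_t)\Big)\le e^{nu^2}.\tag{B.4}$$

*Reverse step.* Let $\mathcal G_t$ be generated by the multiset $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},\dots,Z_{2n}$. These $\sigma$-fields decrease in $t$, and $\zeta_t$ is $\mathcal G_{t-1}$-measurable. The variable $V=\sum_{i\le2n}\varphi(X_i)^2$ is $\mathcal G_{2n}$-measurable.

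On active points, $\varphi$ is linear in $\Phi$ by Lemma B.1. Exchangeability and Lemma A.1(i) therefore give
$$\mathbb E[\zeta_t\mid\mathcal G_t]=\frac1t\sum_{i\le t}\eta_{t,i}\varphi(X_i)=0,\qquad\mathbb E[\zeta_t^2\mid\mathcal G_t]\le\frac Vt.$$
Thus $\mathbb E[e^{u\zeta_t}\mid\mathcal G_t]\le e^{u^2V/t}$. Condition successively on $\mathcal G_{n+1},\dots,\mathcal G_{2n}$. Using $\sum_t1/t\le\log2$ and $2^y\le1+y$ on $[0,1]$, we obtain
$$\mathbb E\exp\Big(u\sum_t\zeta_t\Big)\le\mathbb E\,2^{u^2V}\le(1+u^2)^{2n}\le e^{2nu^2}.\tag{B.5}$$

Finally, $b\langle\theta,m\rangle=(u/2)\sum_t\bar\zeta_t$. By Cauchy–Schwarz, (B.4) and (B.5), its exponential moment is at most $e^{3nu^2/2}=e^L$. ∎

We now show that, in both parts of the theorem, the following holds with probability at least $1-\delta$. Inequality (B.2) is satisfied, and there is a vector $m$ that meets the hypothesis of Lemma B.2, has $\|m\|\le\sqrt H+\varepsilon$, and obeys
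$$\mathbb E[f(X)\mathbf 1\{S>\widehat\lambda(X)\}\mid\mathcal D]\le P[fa]+\langle\Sigma^{1/2}\gamma,m\rangle\quad\text{for all }f=\Phi^\top\gamma\in\mathcal F_+.\tag{B.6}$$
In both parts $L\ge\log(3d/\delta)$, so (B.2) fails with probability at most $\delta/3$. Condition on a value of $U$ for which it holds.

**Part (a).** Take $m$ from Lemma B.3. By Fubini's theorem and (B.1), $\mathbb EW(m)\le de^L$. Markov's inequality gives, with probability at least $1-\delta/2$,
$$1+W(m)\le1+\frac{2de^L}\delta\le\frac{3de^L}{\delta}=e^{2L}.$$
Multiply (A.3) by $f(X_t)$, integrate over $Z_t$ with the earlier points fixed, and average over $t$. Since $f=\langle\Sigma^{1/2}\gamma,v\rangle$ at active points, the result is (B.6).

**Part (b).** Take $m=(P-P_{2n})[v\,e_{\beta_{2n}}]$. Almost surely, every $\Phi(X_i)$ lies in the support of the law of $\Phi(X)$. Then $f(X_i)\ge0$ for all $i$ and all $f\in\mathcal F_+$, and Lemma A.1(i) gives
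$$P_{2n}[f\,e_{\beta_{2n}}]\le\frac1{2n}\sum_i\eta_{2n,i}f(X_i)=0.$$
By Lemma A.1(ii)–(iii), $\mathbf 1\{s>\lambda_{2n}(x)\}\le a(x)+e_{\beta_{2n}}(x,s)$. These two facts imply (B.6).

To bound $\|m\|$, apply (A.2) to the class $\{\langle\theta,v\rangle e_\beta:\|\theta\|\le1,\ \beta\in\mathbb R^d\}$. Use $G=\|v\|$, $B=\sqrt H$, $\sigma=\min\{1,\|G\|_{P,2}\}$ and $y=\log(2/\delta)$. The case $\sigma=0$ is trivial, and otherwise $\|G\|_{P,2}/\sigma\le\sqrt d$.

Write $\Gamma=d\log(2d)+\log(1/\delta)$. Then $K+y\le C\Gamma$ and $H\le n/\Gamma$. So, with probability at least $1-\delta/2$,
$$\|m\|\le C_1\sqrt{\Gamma/n},$$
where $C_1$ does not depend on $C_0$. Choosing $C_0=\max\{2,C_1^2/24\}$ gives $\|m\|\le\varepsilon$.

**Conclusion.** Combine (B.6), Lemma B.2 and (B.2). With probability at least $1-\delta$, all $f=\Phi^\top\gamma\in\mathcal F_+$ satisfy
$$\mathbb E[f(X)\mathbf 1\{S>\widehat\lambda(X)\}\mid\mathcal D]\le\alpha\,\mathbb Ef(X)+\sqrt\tau\,\|\gamma\|\,(\sqrt H+2\varepsilon).\tag{B.7}$$
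In (B.7), only the factor $\sqrt\tau$ depends on $\tau$. The events on which (B.7) holds for all such $f$ therefore decrease as $\tau\downarrow0$. Their intersection over $\tau=1,\tfrac12,\tfrac13,\dots$ has probability at least $1-\delta$, which proves (3.1).

For the last assertion, exchangeability and Lemma A.1(i) give $\mathbb E[f(X_t)\eta_{t,t}]=0$. Now apply (A.3) and $a\le\alpha$, taking $Z_{2n+1}$ to be the test pair in part (b). ∎

### B.3 Proof of Corollary 4.2

The proof of Theorem 4.1(a) uses the fit only through Lemma A.1(i) and inequality (A.3). Lemma A.1(i) is the optimality condition in the coefficients of $\Phi$. These remain unpenalized, so it holds with the residuals of the enlarged fit. Inequality (A.3) then follows from the definition of the threshold, as before. ∎

### B.4 Proof of Theorem 4.3

**The level.** Write $U_{n+1}=X$, $\phi_i=\Phi(U_i)$ and $\kappa_0=\kappa/(1+\kappa)$. Apply Lemma A.2 to the counting measure on $\phi_1,\dots,\phi_{n+1}$, with $\kappa_0$ in place of $H$. Call the resulting matrix $\Sigma_\tau$, and put
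$$h_i=\phi_i^\top\Sigma_\tau^{-1}\phi_i,\qquad\omega_i=\min\{1,\kappa_0/h_i\},\qquad\ell_i=\omega_ih_i=\min\{h_i,\kappa_0\}.$$
Then $\omega_i\phi_i\phi_i^\top\preceq\ell_i\Sigma_\tau$, and $\sum_i\ell_i=\operatorname{tr}(I-\tau\Sigma_\tau^{-1})\le d$.

Let $\tau\downarrow0$ along a sequence on which $(\omega,\ell)$ converges. The limit, with $A=\sum_i\omega_i\phi_i\phi_i^\top$, satisfies
$$\omega_i\phi_i\phi_i^\top\preceq\ell_iA,\qquad\ell_i\le\kappa_0,\qquad\sum_i\ell_i\le d,\qquad\omega_i=1\text{ whenever }\ell_i<\kappa_0.$$
Deleting point $i$ leaves the matrix $A_{-i}\succeq(1-\kappa_0)A=A/(1+\kappa)$. Hence $\omega_j\phi_j\phi_j^\top\preceq\kappa A_{-i}$ for $j\ne i$, so $(\omega_j)_{j\ne i}$ is feasible for (4.1) on the remaining $n$ prompts.

Let $\widehat A_{-i}$ and $\widehat h_{-i}$ be computed from those prompts. The solution of (4.1) is the greatest feasible vector, so $\widehat A_{-i}\succeq A/(1+\kappa)$. It follows that
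$$\min\{\widehat h_{-i}(U_i),\kappa\}\le(1+\kappa)\ell_i.$$
Indeed, if $\ell_i=\kappa_0$, the right side equals $\kappa$. Otherwise $\phi_i\phi_i^\top\preceq\ell_iA\preceq(1+\kappa)\ell_i\widehat A_{-i}$.

Summing over $i$ and using exchangeability gives
$$\mathbb E(\alpha-a(X))^2=48L\,\mathbb E\min\{\widehat h(X),\kappa\}\le\frac{(48L+\alpha^2)\,d}{n+1}\le\frac{147\,dL}N.$$
Markov's inequality gives the second part of (4.5).

**The two-sided error.** Since $\operatorname{Err}\le1$, we may assume $d\le n$. Condition on $U$.

Any $d+1$ feature vectors satisfy a nontrivial linear relation. Given the prompts, the scores are independent and atomless, so almost surely they do not satisfy the same relation. Thus every fit to the calibration points, with or without the test pair, has at most $d$ zero residuals.

Decompose
$$\mathbf 1\{S>\lambda_t(X)\}-\alpha=(a(X)-\alpha)+e_{\beta_t}(X,S)+R,\tag{B.8}$$
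where $R=\mathbf 1\{S>\lambda_t(X)\}-\mathbf 1\{X\text{ active},\ S>\Phi(X)^\top\beta_t\}$.

By Lemma A.1(ii)–(iii), $R\neq0$ requires that $X$ be active and that either $S=\lambda_t(X)$ or $S=\Phi(X)^\top\beta_t^{X,S}$. The first equality has probability zero. By exchangeability, the second has probability at most $d/(t+1)$. Hence $\mathbb E|R|\le d/(t+1)$.

By Lemma A.1(i), $e_{\beta_t}(Z_i)$ differs from $\eta_{t,i}$ at no more than $d$ points, and by at most one at each. Therefore $|P_t[f\,e_{\beta_t}]|\le d/t$ for all $f$ in (3.2), almost surely. Applying (A.2) with $G=B=\sigma=1$ to clipped linear functions times $e_\beta$ gives
$$\mathbb E\sup_{f,\beta}\big|(P-P_t)[f\,e_\beta]\big|\le C\sqrt{d/t}.$$
Insert these bounds in (B.8), average over $U$, and use (4.5):
$$\mathbb E\operatorname{Err}(\lambda_t)\le\sqrt{\frac{147\,dL}N}+C\sqrt{\frac dt}+\frac{2d}t.$$
Since $d\le t$ and $t\ge N/5$, this proves (4.6). ∎

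### B.5 Proof of Theorem 4.4

Clip thresholds to $[0,1]$, which changes no coverage probability. Regard any randomness used at calibration time as part of $\mathcal D$, and write $\mathbb E_T$ for expectation over the test-time seed. Put
$$\Delta=\min\Big\{\frac\alpha2,\sqrt{\frac{\alpha d\log(d/\delta)}{80N}}\Big\}.$$
Let $F_0$ be the uniform distribution function. Let $F_1$ interpolate linearly between $(0,0)$, $(1-\alpha,1-\alpha-\Delta)$ and $(1,1)$. Both have densities in $[1/2,3/2]$.

Draw independent fair bits $\vartheta_1,\dots,\vartheta_d$, and give group $j$ the score law $F_{\vartheta_j}$. Then
$$\operatorname{Err}(\lambda)=\frac1d\sum_j\big|F_{\vartheta_j}(\lambda(j))-(1-\alpha)\big|.$$
The likelihood factorizes over groups, so the bits remain independent given $\mathcal D$. Let $\pi_j=\mathbb P(\vartheta_j=1\mid\mathcal D)$ and $\pi_*=5\delta/d\le1/4$. Define
$$J=\{j:\mathbb E_TF_1(\widehat\lambda(j))<1-\alpha\},\qquad K=\#\{j\in J:\pi_j\ge\pi_*\}.$$

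*The certificate forces $K$ to be small.* If $\vartheta_j=1$ for some $j\in J$, coverage fails for the shift $f=\mathbf 1_{\{j\}}$. By (3.1) and the concavity of $k\mapsto1-(1-\pi_*)^k$ on $[0,d]$,
$$\delta\ge\mathbb E\big[1-(1-\pi_*)^K\big]\ge(1-e^{-5\delta})\,\frac{\mathbb EK}d.$$
Since $1/(1-e^{-y})\le1+1/y$ for $y>0$, we get $\mathbb EK/d\le\delta+1/5\le1/4$.

*The data often fail to exclude $F_1$.* The posterior odds are
$$\frac{1-\pi_j}{\pi_j}=\prod_{i:X_i=j}\frac{dF_0}{dF_1}(S_i),$$
where the product is taken over the whole calibration sample. Given $\vartheta_j=0$, their mean is $(1+\chi^2/d)^N$, where
$$\chi^2=\frac{\Delta^2}{(\alpha+\Delta)(1-\alpha-\Delta)}\le\frac{4\Delta^2}\alpha.$$
This mean is at most $(d/\delta)^{1/20}$. If $\pi_j<\pi_*$, the odds exceed $3d/(20\delta)$. Markov's inequality gives
$$\mathbb P(\pi_j<\pi_*\mid\vartheta_j=0)\le\frac{20}3\Big(\frac\delta d\Big)^{19/20}\le\frac{20^{1/20}}3<\frac25.$$
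Thus $\mathbb P(\vartheta_j=0,\ \pi_j\ge\pi_*)\ge3/10$.

Combining the two estimates,
$$\frac1d\sum_j\mathbb P(\vartheta_j=0,\ j\notin J)\ge\frac3{10}-\frac14=\frac1{20}.$$
Finally, $F_1(\lambda)\le1-\alpha-\Delta+\frac32|\lambda-(1-\alpha)|$. Hence $j\notin J$ implies
$$\mathbb E_T\big|F_0(\widehat\lambda(j))-(1-\alpha)\big|\ge\frac{2\Delta}3.$$
The prior average of $\mathbb E\operatorname{Err}(\widehat\lambda)$ is therefore at least $\Delta/30$. Since $\sqrt{80}<9$, the theorem follows. ∎

### B.6 Proof of Theorem 4.5

Restrict $\beta$ to the linear span of the support of $\Phi(X)$, which almost surely contains all the least-norm fits. On this space, the finite convex function
$$\mathcal R(\beta)=\mathbb E\rho_{1-\alpha}(S-\Phi(X)^\top\beta)$$
has a unique minimizer, which we may take to be $\beta^\star$.

Fix any sequence $t=t_N\in[n,2n]$. Replacing a calibration term of (4.3) by $\rho_{1-\alpha}(r_i)$ changes it by at most $|r_i|(\alpha-a(X_i))/\alpha$. This bound also covers the omitted inactive terms.

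On any fixed ball of coefficients, consider the supremum over $\beta$ and $s\in[0,1]$ of the absolute difference between the augmented objective divided by $t$ and $P_t\rho_{1-\alpha}(S-\Phi^\top\beta)$. Its expectation is at most a constant, depending on the ball, times
$$\mathbb E\Big[(1+\|\Phi(X)\|)\Big(\frac{\alpha-a(X)}\alpha+\frac1t\Big)\Big].$$
This tends to zero by (4.5) and dominated convergence.

By the uniform law of large numbers, the normalized augmented objectives therefore converge to $\mathcal R$ in probability, uniformly on balls and in $s$. Comparing their values at $\beta^\star$ and on a small sphere around it, and using convexity, gives
$$\sup_{s\in[0,1]}\|\beta_t^{X,s}-\beta^\star\|\xrightarrow{p}0.$$
The prompt $X$ is active with probability tending to one, and $q(X)\in(0,1)$. So (4.4) gives $\lambda_t(X)\xrightarrow{p}q(X)$.

The sequence $t_N$ was arbitrary, so the same holds for the random index $T$. The abstention probability tends to zero because $q(X)<1$. The last limit follows from the continuity of $G_X$ at $q(X)$ and bounded convergence. ∎
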